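# Maximal Invariance of STAGE without Attribute Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph model that transfers across attribute domains should ignore the scale and order of the attributes while retaining everything else. For STAGE, Shen et al. (2025) proved maximal expressivity when attributes carry identifiers, and invariance to attribute order when they do not. We determine what is lost when the identifiers are removed and only a bit distinguishing the two endpoints of an edge is kept. Consider $n$ nodes and polynomially many attributes. For almost all rank tables, and for every edge set without isolated nodes, STAGE retains exactly the graph and the flow that the attribute orders induce on the Boolean lattice. The fraction of rank tables with $d$ attributes on which STAGE is a maximal invariant is $e^{-d^2/n^2}+o(1)$, uniformly over all $d\ge1$. Hence one model is both invariant and almost always maximally expressive precisely when $d=o(n)$. Two message-passing layers on each edge graph suffice, and $d$ may vary between inputs.

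## 1. Introduction

A maximal invariant is a representation that agrees on two inputs exactly when they differ by a symmetry. Invariance lets a predictor be reused after a domain shift, and maximality ensures that every invariant target remains expressible. For attributed graphs, the relevant symmetries rename nodes, reorder attributes, and apply an increasing map to each attribute. Shen et al. (2025) call these transformations COGGs.

Their model, STAGE, describes each edge by a small graph of conditional probabilities. Their Theorem 3.3 shows that these graphs express all rank-based dependence measures, given attribute identifiers, a fixed number of attributes, and a most-expressive encoder. Their Theorem 3.4 obtains COGG invariance by deleting the identifiers, and gives up the expressivity guarantee. The obstacle is alignment: without identifiers, the model is never told which attribute of one node corresponds to which attribute of another.

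In this paper, we show that the conditional probabilities usually determine this alignment, and we describe exactly when they fail to. We find an invariance of STAGE that is strictly larger than COGG invariance, and prove that STAGE is maximal for it on almost all rank tables with polynomially many attributes. The two invariances almost always coincide for $d=o(n)$ and almost never for $d/n\to\infty$. In between, STAGE loses an asymptotically Poisson number of bits, with mean $d^2/n^2$.

The guarantees hold simultaneously for all edge sets without isolated nodes, so edges may depend on attributes in any way. The restriction to almost all tables cannot be removed, as Section 3.1 shows.

## 2. STAGE without Identifiers

Let $G=(V,E,\boldsymbol X)$ have $n$ nodes and $d\ge1$ real attributes. Edges are ordered pairs of distinct nodes, and an undirected edge counts in both directions. Define the *lower sets*, ranks and intersection matrix of a node $u$ by

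$$L_i(u)=\{w:x_i^w\le x_i^u\},\qquad r_i(u)=|L_i(u)|,\qquad Q(u)_{ij}=|L_i(u)\cap L_j(u)|.$$

Write $e(A,B)=|E\cap(A\times B)|$, and set $0/0=0$. The next definition expresses Equations (2)–(3) and Figure 2 of Shen et al. (2025) in this notation.

**Definition 2.1 (Edge graph).** The edge graph of $(u,v)\in E$ is the complete weighted digraph on the $2d$ vertices $(u,i),(v,i)$, $i\in[d]$. For $w\in\{u,v\}$, vertex $(w,i)$ has weight $r_i(w)/n$, and the arc from $(w,i)$ to $(w,j)$ has weight $Q(w)_{ij}/Q(w)_{jj}$. These vertices form the *half* of $w$. The arc from $(u,i)$ to $(v,j)$ and its reverse have weights

$$\frac{e(L_i(u),L_j(v))}{e(V,L_j(v))}\quad\text{and}\quad\frac{e(L_i(u),L_j(v))}{e(L_i(u),V)}.$$

Each vertex also carries a *side bit*, indicating source or target. The index $i$ is not visible.

**The model.** An isomorphism-invariant encoder $M_1$ embeds each edge graph. A second invariant encoder $M_2$ reads $(V,E)$ with these edge embeddings and returns $M(G)$.

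**The side bit.** The identifiers of Shen et al. are pairs (attribute, side). We keep only the side, which COGGs preserve. Without it, further information can be lost. On an undirected perfect matching $\mu$, the unmarked edge graph depends only on the $2d$ sets $L_i(u)$ and $\mu(L_i(\mu u))$. It therefore cannot detect the exchange of one attribute between all partners. Our negative results hold with or without the bit.

**Definition 2.2 (Faithful model).** Let $c_0(x)$ be the side and weight of a vertex $x$, and let $S_{xy}$ denote arc weights. Put
$$c_{t+1}(x)=\big(c_t(x),\{\!\{(c_t(y),S_{xy}):y\ne x\}\!\}\big).$$
The *fingerprint* of the graph is the multiset of colors $c_2$. A model $M$ is *faithful* if $M_1$ distinguishes different fingerprints, and $M(G)$ determines $n$ and the multiset of edge embeddings.

Under any bound on $n$ and $d$, only finitely many edge graphs occur. Sum-aggregation networks, with two layers for $M_1$, can then be made faithful (Xu et al., 2019). For such networks, all graphs below are understood to respect the chosen bound.

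## 3. Exact Expressivity of STAGE

Section 3.1 identifies the information that STAGE retains. Section 3.2 determines when this information fixes the graph up to COGGs. All proofs are in Appendix A.

Up to increasing maps, attributes without ties form a *table* $\pi=(\pi_1,\dots,\pi_d)$. Its *column* $\pi_i$ lists $V=[n]$ in increasing order of attribute $i$. Probabilities refer to the uniform distribution on the $(n!)^d$ tables.

### 3.1. STAGE as a Flow Invariant

Each column is a path from $\emptyset$ to $V$ in the lattice of subsets, adding one node per step. Superposing the paths records how often each step is taken, but forgets which steps belong together.

**Definition 3.1 (Flow).** The *flow* of $G$ assigns to each node $u$ the multiset $\{\!\{L_i(u):i\in[d]\}\!\}$. Two attributed graphs are *flow-equivalent* if, after renaming nodes, they have the same edges and the same flow.

**Theorem 3.2.** *For all encoders, flow-equivalent graphs have the same STAGE output. Ties are allowed.*

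COGG-equivalent graphs are flow-equivalent, but the converse fails. Adding a column to an example of Fishburn (1998) gives the tables

$$(1234,\ 2143,\ 1234)\qquad\text{and}\qquad(2134,\ 1243,\ 1234).$$

They have the same flow, yet only the first contains two perfectly rank-correlated attributes. No edge set or encoder lets STAGE distinguish them.

Our main result is that, almost always, nothing else is lost.

**Theorem 3.3.** *Fix an integer $\kappa\ge1$. Uniformly over $1\le d\le n^\kappa$, all but a fraction $o(1)$ of the tables $\pi$ have the following property. For every $G=(V,E,\pi)$ without isolated nodes, every faithful $M$, and every attributed graph $G'$,*
$$M(G')=M(G)\iff G'\text{ is flow-equivalent to }G.$$
*The graph $G'$ may have ties and any number of nodes and attributes.*

The proof has two regimes. For small $d$, the empirical copulas of different attribute pairs are far apart at most locations, which forces an alignment. For large $d$, we follow a column of $G'$ as it jumps between columns of $\pi$. The jumps make entries of $\pi$ predictable, and many jumps save more information than they cost to describe.

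### 3.2. The Threshold for COGG Maximality

A *crossing* is a pair of columns that begin with $u,v$ and $v,u$ respectively, or that end in this way. The two ends are counted separately. *Switching* a crossing exchanges $u$ and $v$ in both columns, which preserves the flow.

Call $\pi$ *identified* if, for all $G,M,G'$ as in Theorem 3.3, $M(G')=M(G)$ holds exactly when $G'$ is COGG-equivalent to $G$. Call $\pi$ *confounded* if, for every $E$, some graph that is not COGG-equivalent to $(V,E,\pi)$ has the same output under all encoders.

**Theorem 3.4.** *(a) As $n\to\infty$, uniformly over all $d\ge1$,*
$$\mathbb P(\pi\text{ is identified})=e^{-d^2/n^2}+o(1),\qquad \mathbb P(\pi\text{ is confounded})=1-e^{-d^2/n^2}+o(1).$$

*(b) Fix $c>0$, let $d\le cn$, and let $X$ count the crossings of $\pi$. The law of $X$ is within total variation distance $O(1/n)$ of $\mathrm{Poisson}(d^2/n^2)$. With probability $1-o(1)$, for every $E$ without isolated nodes and every faithful $M$, the graphs with output $M(V,E,\pi)$ form exactly $2^X$ COGG classes.*

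This yields an identifier-free counterpart of Theorem 3.3 of Shen et al. (2025). It covers all invariant targets, including those that depend on the topology.

**Corollary 3.5.** *Fix a bound on $n$ and $d$ and a faithful $M$. For every real COGG-invariant function $T$, there is one multilayer perceptron $h$ such that $T(G)=h(M(G))$ for all $G$ within the bound that have an identified table and no isolated nodes.*

## 4. Related Work

**Models for Unseen Attribute Domains.** The closest work is Shen et al. (2025), who introduced STAGE, COGGs and the use of maximal invariants in this setting. Later guarantees include invariance in distribution (Eliasof et al., 2026), exact permutation symmetry (Yom Tov & Gal, 2026), and universality of a randomized model that is equivariant in distribution (Tichelman et al., 2026). Maron et al. (2020) and Finkelshtein et al. (2025) prove universality outside an exclusion set defined by equal column sums. All columns of a rank matrix without ties have the same sum. Their networks also receive the alignment of attributes across nodes as input. To our knowledge, no maximality theorem was known for STAGE without attribute identifiers.

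**Flows and Random Utility.** The flow is the Block–Marschak representation of a collection of rankings (Falmagne, 1978; Fiorini, 2004). That it can fail to determine the rankings is classical (Fishburn, 1998), and Turansick (2022) characterizes this failure. Crossings are the smallest instance of that obstruction. Jagabathula & Shah (2009) recover random collections of rankings from marginals. Our task is to recover the flow itself from intersection *sizes*, indexed in an unknown order at each node.

**Reconstruction of Random Structures.** Identifying almost all inputs against arbitrary competitors follows the tradition of Babai et al. (1980). Related problems include shotgun assembly (Mossel & Ross, 2019) and shredded matrices (Balister et al., 2024). Poisson counts of local obstructions appear in sequence reconstruction (Arratia et al., 1996).

## 5. Conclusion and Future Work

Removing attribute identifiers from STAGE almost always costs nothing when $d=o(n)$, and this range is optimal. For every polynomial $d$, the flow describes exactly what survives on almost all tables.

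The results are asymptotic and concern representation, with no claim about training. The positive results use the side bit and uniformly random tables without ties. Extensions to categorical attributes, and to distributions with dependence among the attributes of one node, remain open.

## A. Proofs

### A.1. Matched tables and standard estimates

Throughout, $n$ is large. "Whp" means with probability $1-o(1)$, uniformly over the stated range of $d$. Constants may depend on $\kappa$ or $c$. We use the following facts.

- **Hypergeometric bounds.** Let $Y$ count the marked items in a uniform $t$-subset of $Z$ items, $y$ of which are marked. Then $\mathbb P(|Y-\mathbb EY|\ge x)\le2e^{-2x^2/t}$ (Hoeffding, 1963). Every value of $Y$ has probability $O(1/\sigma)$, where $\sigma^2=t(Z-t)y(Z-y)/(Z^2(Z-1))$ is its variance (see Pitman, 1997).
- **Chernoff bounds.** A binomial $Y$ with mean $\mu$ satisfies $\mathbb P(Y\le(1-\epsilon)\mu)\le e^{-\epsilon^2\mu/2}$, and $\mathbb P(Y\ge x)\le2^{-x}$ for $x\ge6\mu$.
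- **Chen–Stein bound** (Arratia et al., 1989). Suppose each indicator $X_\alpha$ is independent of the family of indicators outside a set $N_\alpha\ni\alpha$. The total variation distance from $\sum X_\alpha$ to the Poisson law of the same mean is
$$O\Big(\sum_\alpha\sum_{\beta\in N_\alpha}\mathbb EX_\alpha\,\mathbb EX_\beta+\sum_\alpha\sum_{\beta\in N_\alpha\setminus\{\alpha\}}\mathbb E[X_\alpha X_\beta]\Big).$$

Let $\pi_i(t)$ be the node of rank $t$ in column $i$. Put

$$A_i(t)=\{\pi_i(1),\dots,\pi_i(t)\},\qquad C_{ij}(s,t)=|A_i(s)\cap A_j(t)|,\qquad U_i(u)=V\setminus L_i(u).$$

We call $A_i(t)$ a *prefix*. Primes denote the same objects for a second table $\rho$ on $V$.

The table $\rho$ is *matched* with $\pi$ if there are permutations $\tau_u$ of $[d]$ such that

$$Q'(u)_{ab}=Q(u)_{\tau_u(a)\tau_u(b)}\quad\text{for all }u,a,b.\tag{1}$$

This is an equivalence relation. We call $\tau_u(a)$ the *label* of $u$ in column $a$ of $\rho$, and write $\ell_a(t)$ for the label of $\rho_a(t)$ in that column. The diagonal of (1) gives $r'_a(u)=r_{\tau_u(a)}(u)$. Consequently,

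$$\rho_a(t)=\pi_{\ell_a(t)}(t),\quad\text{and }a\mapsto\ell_a(t)\text{ is a permutation for each }t.\tag{2}$$

For the second assertion, equal labels at rank $t$ belong to the same node $u$, and $\tau_u$ is injective. Subtracting entries of (1) also gives

$$|L'_b(u)\cap U'_a(u)|=|L_{\tau_u(b)}(u)\cap U_{\tau_u(a)}(u)|.\tag{3}$$

Reversing all columns replaces $Q_{ij}$ by $n+1-Q_{ii}-Q_{jj}+Q_{ij}$. The reversed tables are therefore matched by the same $\tau$.

### A.2. Rigidity with few attributes

**Lemma A.1.** *For $d\le n^{0.001}$, whp every table matched with $\pi$ is a column permutation of $\pi$.*

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Cut $[n]$ into $B=\lceil n^{0.1}\rceil$ intervals, called *blocks*, whose lengths differ by at most one. A *box* is a product $I\times J$ of blocks, and its *corner* is $(\max I,\max J)$. Put $\Delta=n^{0.46}$ and $D_{ij}(s,t)=C_{ij}(s,t)-st/n$ for $i\ne j$.

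A box is *ambiguous* if two different ordered pairs $(i,j)$ give corner values of $D_{ij}$ within $4\Delta$ of each other. Since $D_{ij}(s,t)=D_{ji}(t,s)$, this notion is symmetric in $I,J$. A block $I$ is *heavy* if at least half of the boxes $I\times J$ are ambiguous. The box $I\times J$ is *exceptional* if it is ambiguous or $I$ is heavy.

Call a table *typical* if the following conditions hold. They are invariant under column permutations.

- **(T1)** On each box, each $D_{ij}$ stays within $\Delta$ of its corner value.
- **(T2)** At most $3n^{-0.007}B^2$ boxes are exceptional.
- **(T3)** For $i\ne j$, each box contains between $n/(2B^2)$ and $2n/B^2$ of the points $(r_i(u),r_j(u))$.
- **(T4)** For $i\ne i'$, $j\ne i$, $j'\ne i'$ and blocks $I,J,J'$, some $s\in I$ has $r_j(\pi_i(s))\in J$ and $r_{j'}(\pi_{i'}(s))\in J'$.
- **(T5)** There is no *exceptional cycle*. Such a cycle consists of a column $a$, distinct nodes $u_1,\dots,u_p$ with $p\ge2$, and columns $j_1,\dots,j_p\ne a$. For each $y$, taken cyclically, it requires that $r_{j_y}(u_y)=r_a(u_{y+1})$ and that $(r_a(u_y),r_{j_y}(u_y))$ lie in an exceptional box.
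- **(T6)** Node $1$ has $d$ distinct ranks.

*Step 1: $\pi$ is typical whp.* Moving one argument of $D_{ij}$ within a block changes it by a centered hypergeometric variable with sample size $O(n^{0.9})$. Hoeffding's bound and a union bound give (T1), and likewise (T3). Condition (T6) fails with probability at most $d^2/n$.

For (T2), put $\delta=n^{-0.008}$. All but a fraction $O(\delta)$ of the corners $(s,t)$ satisfy $s,t,n-s,n-t,|s-t|\ge\delta n$. Fix such a corner and consider $C_{ij}(s,t)-C_{i'j'}(s,t)$ for two different ordered pairs.

- If $\{i,j\}\ne\{i',j'\}$, condition on all columns except one in $\{i,j\}\setminus\{i',j'\}$. The difference is a constant plus a hypergeometric variable of variance at least $\delta^4n$.
- If $(i',j')=(j,i)$, assume $s<t$ by symmetry, and condition on $\pi_i$ and $A_j(s)$. The difference is a constant plus the number of elements of $A_i(s)$ in a uniform $(t-s)$-subset of $V\setminus A_j(s)$. Except with probability $2e^{-\delta^4n/2}$, this population has at least $\delta^2n/2$ elements inside $A_i(s)$ and at least as many outside. The variance is then at least $\delta^6n/4$.

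The box is thus ambiguous with probability $O(d^4\Delta/(\delta^3\sqrt n))=O(n^{-0.012})$. By Markov's inequality, whp at most $n^{-0.007}B^2$ boxes are ambiguous. There are at most three times as many exceptional boxes, which proves (T2).

Now condition on the block containing each $r_i(u)$, and assume (T2) and (T3). This conditioning determines the corner values, and leaves the orders within blocks independent and uniform. The two requirements in (T4) select independent uniform subsets of $I$, each of size $\Omega(n^{0.8})$. They are disjoint with probability $e^{-\Omega(n^{0.7})}$, so (T4) holds whp.

For (T5), let $W$ be the $B\times B$ indicator matrix of exceptional boxes. Fix $a$ and condition also on $\pi_a$. The blocks of $r_a(u_1),\dots,r_a(u_p)$ can be chosen in $\operatorname{tr}W^p\le\|W\|_F^p$ ways. Each pair $(j_y,u_y)$ then has at most $2dn/B^2$ choices.

Prescribing the ranks of $x$ nodes in one block $I$ of one column has probability at most $(|I|-x)!/|I|!\le(e/|I|)^x$, and $|I|\ge n/(2B)$. The expected number of exceptional cycles is therefore at most

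$$d\sum_{p\ge2}\big(4ed\,\|W\|_F/B\big)^p=O(d^3n^{-0.007})=o(1).$$

*Step 2: matched typical tables differ by a column permutation.* Let $\pi,\rho$ be typical and matched. Ambiguity refers to $\pi$.

Fix $a\ne b$ and an unambiguous box $I\times J$. If $(r'_a(u),r'_b(u))$ lies in the box, then (1) and (T1) place the corner value of $D_{\tau_u(a)\tau_u(b)}$ within $2\Delta$ of that of $D'_{ab}$. All such nodes $u$ therefore have the same label $\tau_u(a)$. Such nodes exist by (T3), and we denote their label by $\lambda(a,b,I,J)$.

Fix a block $I$ that has an unambiguous box. Let $\Lambda_a$ be the nonempty set of values $\lambda(a,b,I,J)$ as $b,J$ vary. By (T4) for $\rho$, any element of $\Lambda_a$ and any element of $\Lambda_{a'}$, with $a\ne a'$, occur as $\ell_a(s)$ and $\ell_{a'}(s)$ for a common $s$. By (2), they differ. These $d$ disjoint nonempty subsets of $[d]$ must be singletons $\{\sigma_I(a)\}$, where $\sigma_I$ is a permutation.

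If $I\times J$ is unambiguous and $a\ne b$, a node in this box has the distinct labels $\sigma_I(a)$ and $\sigma_J(b)$. Since this holds for all $b\ne a$, we get $\sigma_I=\sigma_J$. Any two blocks that are not heavy have unambiguous boxes with a common $J$, so they have the same permutation. Reorder the columns of $\rho$ to make it the identity. Then

$$\tau_u(b)=b\quad\text{whenever }(r'_b(u),r'_a(u))\text{ lies in a nonexceptional box for some }a\ne b.\tag{4}$$

Suppose $\rho_a\ne\pi_a$. Take a cycle $u_1,\dots,u_p$, with $p\ge2$, of the permutation $u\mapsto\pi_a(r'_a(u))$. For $j_y=\tau_{u_y}(a)$ we have $r_{j_y}(u_y)=r_a(u_{y+1})$, so $j_y\ne a$. Put $b=\tau_{u_y}^{-1}(a)$, which also differs from $a$. Then $\tau_{u_y}(b)\ne b$, and by (4) the point

$$(r'_b(u_y),r'_a(u_y))=(r_a(u_y),r_{j_y}(u_y))$$

lies in an exceptional box. This contradicts (T5).

*Step 3: atypical competitors.* Consider a class of matched tables that contains a typical table. By (T6), every table in it has distinct columns, so each of its orbits under column permutations has size $d!$. By Step 2, exactly one orbit is typical. If there is a second orbit, the class contains at least as many atypical tables as typical ones. The conclusion of the lemma therefore fails with probability at most $2\,\mathbb P(\pi\text{ is atypical})=o(1)$. □

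### A.3. Recovering the flow with many attributes

In this subsection, $n^{0.001}\le d\le n^\kappa$. Put $m=\lfloor n^{1/5}\rfloor$ and $q=50\kappa$. A rank $t$ is *extreme* if $t<m$ or $t>n+1-m$.

Column $i$ is a *probe* of $u$ if $3n/4<r_i(u)\le7n/8$. It *distinguishes* $S,S'\subseteq V\setminus\{u\}$ at $u$ if it is a probe of $u$ and $|S\cap U_i(u)|\ne|S'\cap U_i(u)|$.

**Lemma A.2.** *Whp, $\pi$ and its reversal satisfy the following.*

- **(P1)** *For each $u$, any distinct $S,S'\subseteq V\setminus\{u\}$ of size at most $d/\log^2n$ are distinguished at $u$ by at least $d/100$ columns.*
- **(P2)** *Intervals of lengths $x,y$ in different columns share a node whenever $xy\ge n\log^2n$.*
- **(P3)** *Any $p\le q$ prefixes of distinct columns, with sizes in $(3n/4,7n/8]$, cut $V$ into $2^p$ Venn regions of size at least $n/10^p$.*
- **(P4)** *Each node has an extreme rank in at most $12dm/n+\log^2n$ columns, and in at most one column if $d\le n^{1/4}$.*

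*Proof.* For (P1), generate a column from independent uniform values $x^w\in[0,1]$. With probability $0.11$ we have $x^u\in[0.76,0.87]$, and the column is then a probe with probability $1-o(1)$.

Fix $w\in S\triangle S'$ and condition on all other values. The difference $|S\cap U_i(u)|-|S'\cap U_i(u)|$ takes two values, according to whether $x^w>x^u$, each with probability at least $0.13$. Columns thus distinguish $S,S'$ independently with probability at least $0.014$. The failure probability is $e^{-\Omega(d)}$ for each of the at most $n^{1+2d/\log^2n}=e^{o(d)}$ triples $(u,S,S')$.

For (P2), two fixed intervals are disjoint with probability at most $(1-x/n)^y\le e^{-\log^2n}$. For (P3), each new prefix splits each existing region into parts of at least a tenth of its size, except with probability $e^{-\Omega(n)}$. Both statements involve polynomially many choices.

The first part of (P4) follows from Chernoff's bound. The second fails with probability at most $nd^2(2m/n)^2=O(n^{-0.1})$. □

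A *break* is a pair $(b,t)$ with $t\ge2$ and $\ell_b(t)\ne\ell_b(t-1)$. The next lemma is the central step.

**Lemma A.3.** *Whp, for every $(\rho,\tau)$ satisfying (1), each column of $\rho$ has at most $12\log^3n$ breaks.*

*Proof.* Put $g=16\kappa$, $k=\lceil\log^2n\rceil$ and $h=\lfloor n/2\rfloor+1$. A *pattern* $P$ consists of $k$ sequences $\ell_1,\dots,\ell_k\in[d]^n$ whose entries at each rank are distinct.

We say that $\pi$ *realizes* $P$ if some $(\rho,\tau)$ satisfying (1) has $P$ as its first $k$ label sequences, and the following holds for both $\pi$ and its reversal.

> (★) For each $u$, any distinct $S,S'\subseteq V\setminus\{u\}$ of size at most $g$ are distinguished at $u$ by one of the columns $\tau_u(1),\dots,\tau_u(k)$.

*Step 1: reduction to patterns.* Assume (P1), and fix $(\rho,\tau)$ and a column of $\rho$. Sample $k-1$ further columns independently and uniformly. Their images under each $\tau_u$ are independent and uniform, so they fail to provide (★) with probability at most $2n^{2g+1}0.99^{k-1}<1$. Take a successful sample, pad it to $k$ distinct columns including the given one, and list these first.

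Thus every label sequence belongs to a realized pattern. It suffices to rule out realized patterns with more than $12\log^3n$ breaks.

*Step 2: breaks make entries predictable.* Fix $P$. A *position* is a pair (column, rank) of $\pi$. For $\gamma\le g$ and a break $(b,t)$ with $\gamma<t\le h$, define its *holes* to be the positions

$$H(b,t)=\{(\ell_b(t),s):t-\gamma\le s<t\}.$$

A *plan of depth $\gamma$* is a set of such breaks with the following property. For any members $(b,t),(b',t')$ with $t\le t'$, possibly identical, no position $(\ell_b(s),s)$ with $s\le t$ lies in $H(b',t')$.

The hole sets of a plan are disjoint. Indeed, overlapping members would have the same label and ranks $t<t'$, and then $(\ell_b(t),t)\in H(b',t')$. We claim that a plan with $x$ holes gives

$$\mathbb P(\pi\text{ realizes }P)\le n^{-x/2}.\tag{5}$$

Condition on all entries of rank greater than $3n/4$, and on all entries of rank at most $h$ outside the holes. We count the fillings of the holes that extend to a table realizing $P$, processing the plan in increasing order of rank.

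Consider a member $(b,t)$, and put $j=\ell_b(t)$. Three things are already known.

- The entries at $(\ell_b(s),s)$ for $s\le t$ are known, by the plan property. By (2), they give $u=\rho_b(t)=\pi_j(t)$ and $L'_b(u)$.
- The prefix $A_j(t-\gamma-1)$ is known, since any hole in it belongs to a member of rank less than $t$.
- The entries above rank $3n/4$, together with $P$, determine which $a\le k$ have a label $i=\tau_u(a)$ that is a probe of $u$. They also determine these labels and the sets $U'_a(u)$ and $U_i(u)$.

Let $S$ be the set of entries in $H(b,t)$, so that $L_j(u)=A_j(t-\gamma-1)\cup S\cup\{u\}$. Equation (3) determines $|S\cap U_i(u)|$ for each of these probes. By (★), at most one set $S$ is possible, and it has $\gamma!$ orderings. In total, there are at most $g^x$ fillings.

At least $n/5$ ranks lie in $(h,3n/4]$ and remain unexposed in each column. Each filling therefore has conditional probability at most $(5/n)^x$. This proves (5).

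*Step 3: three plans.* The *lower half* of $P$ is its restriction to ranks at most $h$. Let $N$ be its number of breaks.

A rank $t\in(g,h]$ is *isolated* if it carries a break and the preceding $g$ ranks carry none. A break $(b,t)$ with $t\in(g,h]$ is *fresh* if $\ell_b(t)$ appears nowhere in $P$ at the preceding $g$ ranks. Let $Y$ and $F$ count isolated ranks and fresh breaks.

- One break from each isolated rank gives a plan of depth $g$. Later holes lie above earlier members, and each chosen sequence has a constant, different label during its own holes.
- The fresh breaks give a plan of depth $g$, because no sequence of $P$ visits their holes.
- At least $N/2$ breaks have ranks of the same parity. At depth $1$, two of them conflict only if they have the same rank $t$ and one enters the label that the other leaves. Each conflicts with at most two others, so there is a plan with at least $N/6$ members.

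Define the *weight* of the lower half as $\max(\lceil N/6\rceil,gY,gF)$. Define the upper half and its weight by reversing $P$, and let $w(P)$ be the larger weight. The two halves cover all pairs of consecutive ranks, so $P$ has at most $12w(P)$ breaks. Applying (5) to $P$ or its reversal gives

$$\mathbb P(\pi\text{ realizes }P)\le n^{-w(P)/2}.\tag{6}$$

*Step 4: counting patterns.* We encode a half of weight at most $w$. First record its first $g$ ranks, in at most $d^{gk}$ ways. Then list its remaining breaks in lexicographic order of $(t,b)$. For each, record $b$ and two flags, saying whether it is the first break at an isolated rank and whether it is fresh.

The first break at an isolated rank has at most $n$ choices of rank. Any other break is at most $g$ ranks above the preceding break, which gives $g+1$ choices. A fresh break has at most $d$ choices of label. Any other break reuses one of at most $gk$ labels already recorded.

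Since $N\le6w$ and $Y,F\le w/g$, the number of halves is at most

$$d^{gk}\,(6w+1)\,\big(4g(g+1)k^2\big)^{6w}\,(nd)^{w/g}.$$

For $w\ge\log^3n$, the first three factors are $n^{o(w)}$ and the last is at most $n^{w/8}$. There are thus at most $n^{w/4+o(w)}$ patterns of weight $w$. By (6), the probability of realizing any pattern of weight at least $\log^3n$ is at most

$$\sum_{w\ge\log^3n}n^{-w/4+o(w)}=o(1).\qquad\square$$

**Lemma A.4.** *Whp, for every $(\rho,\tau)$ satisfying (1), the columns of $\rho$ can be reordered so that $\tau_u(i)=i$ whenever $r_i(u)$ is not extreme.*

*Proof.* Assume the conclusions of Lemmas A.2 and A.3.

*Step 1: each column has a dominant label.* A column of $\rho$ consists of at most $R=12\log^3n+1$ runs of constant label. By (2), these are intervals of columns of $\pi$, and they contain disjoint sets of nodes. The longest has length at least $n/R$. By (P2), every run with another label has length less than $R\log^2n$.

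One label therefore occurs at all but $z=\lceil\log^9n\rceil$ ranks. Different columns have different dominant labels, by (2) and $2z<n$. Reorder $\rho$ so that column $a$ has dominant label $a$. Then $|A'_a(t)\triangle A_a(t)|\le2z$, so $|C'_{ab}-C_{ab}|\le4z$ everywhere.

For a node $u$, write $t_i=r_i(u)$ and $a(i)=\tau_u^{-1}(i)$. Equation (1) gives

$$|C_{a(i)a(j)}(t_i,t_j)-C_{ij}(t_i,t_j)|\le4z\quad\text{for all }i,j.\tag{7}$$

Call $i$ *displaced* at $u$ if $a(i)\ne i$.

*Step 2: an anticoncentration bound.* Let $T_1,\dots,T_p$, with $1\le p\le q$, be fixed sets whose Venn regions have size at least $n/10^p$. Let $A$ be a uniform $t$-subset of $V$, where $t$ is not extreme. We claim that, for any numbers $\xi_y$,

$$\mathbb P\big(\,\big||A\cap T_y|-\xi_y\big|\le4z\text{ for all }y\le p\,\big)\le n^{-p/11}.\tag{8}$$

Let $Z_y$ be the region lying in $T_y$ only. Split the region outside all the sets into parts $O_1,\dots,O_p$ of size $\Omega(n)$. Condition on the sizes $|A\cap(Z_y\cup O_y)|$ and on $A$ outside these unions.

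Except with probability $e^{-\Omega(m)}$, both $A$ and its complement have $\Omega(m)$ elements in each union. The variables $|A\cap Z_y|$ are then independent hypergeometrics of variance $\Omega(m)$, and each differs from $|A\cap T_y|$ by a constant. The probability in (8) is thus $O((z/\sqrt m)^p)+e^{-\Omega(m)}$, which proves the claim.

*Step 3: each node has fewer than $3q$ displaced probes.* Each pair $\{i,a(i)\}$ meets at most two other such pairs. Hence $3q$ displaced probes would give probes $i_1,\dots,i_q$ for which the $2q$ columns $i_y$ and $a_y=a(i_y)$ are distinct.

Fix $u$ and such a list of columns. Condition on the columns $i_y$, which fixes the ranks and the second term of (7). Reveal $a_1,\dots,a_q$ in turn. Unless (P3) fails, (8) bounds the conditional probability of the $y-1$ new constraints on $a_y$ by $n^{-(y-1)/11}$. The union bound over $u$ and the lists is

$$nd^{2q}\,n^{-q(q-1)/22}=o(1).$$

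*Step 4: displaced columns have extreme rank.* Suppose $l$ is displaced at $u$ and $t_l$ is not extreme. Put $a=a(l)$. Consider the first $4q$ probes of $u$ among the columns other than $l,a$. They exist by (P1), and at least $q$ of them are not displaced. For each such probe $j$, (7) gives

$$\big||A_a(t_l)\cap L_j(u)|-C_{lj}(t_l,t_j)\big|\le4z.$$

Fix $u,l,a$ and condition on all columns except $a$. This fixes the $4q$ probes, and there are $O(1)$ ways to choose $q$ of them. By (P3) and (8), the union bound is $O(nd^2n^{-q/11})=o(1)$. □

**Lemma A.5.** *Whp, every table matched with $\pi$ has the same flow as $\pi$.*

*Proof.* Reorder $\rho$ as in Lemma A.4. If $d\le n^{1/4}$, then by (P4) each $\tau_u$ moves at most one column. It is therefore the identity, and $\rho=\pi$.

Let $d>n^{1/4}$. Fix $a$ and $t\le m$, and put $u=\rho_a(t)$ and $l=\ell_a(t)$. Suppose that $S=L_l(u)\setminus\{u\}$ and $S'=L'_a(u)\setminus\{u\}$ differ. Since $m\le d/\log^2n$, at least $d/100$ columns distinguish them at $u$.

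By (P4), only $m(12dm/n+\log^2n)=o(d)$ columns give an extreme rank to a node of $S'$. Choose a distinguishing column $j$ outside these. By Lemma A.4, every $w\in S'\cup\{u\}$ has $\tau_w(j)=j$, and hence $r'_j(w)=r_j(w)$. Together with (3), this gives

$$|S'\cap U_j(u)|=|S'\cap U'_j(u)|=|S\cap U_j(u)|,$$

a contradiction.

Thus $A'_a(t)=A_{\ell_a(t)}(t)$ for $t\le m$. Reversal gives the same identity for $t\ge n+1-m$. At the nonextreme ranks, $\ell_a(t)=a$ and $\rho_a(t)=\pi_a(t)$, so the identity extends from $t=m$ to all of them. Hence $L'_a(u)=L_{\tau_u(a)}(u)$ for all $u,a$. □

### A.4. From tables to STAGE

Two matrices are *conjugate* if they differ by a simultaneous permutation of rows and columns. Call $\pi$ *separated* if the matrices $Q(u)$, $u\in V$, are pairwise nonconjugate.

**Lemma A.6.** *Uniformly over all $d\ge1$, whp $\pi$ is separated.*

*Proof.* The case $d=1$ is immediate. For $d\ge3$, fix $u\ne v$ and condition on all ranks of $u$ and all but three ranks of $v$. Conjugacy prescribes the multiset of the remaining three ranks, which has probability at most $6/(n-1)^3$. A union bound over pairs finishes this case.

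For $d=2$, two nodes with conjugate matrices have ranks $(s,t)$ and $(t,s)$, with $D_{12}(s,t)=D_{21}(s,t)$. By (T1), the two boxes are ambiguous. The nodes then form an exceptional cycle, which a typical table does not have. □

**Lemma A.7.** *For $d\le n^\kappa$, whp the half of every node is determined up to isomorphism, among all complete weighted digraphs, by its own fingerprint.*

*Proof.* All colors in this proof are computed within the half. It suffices to show that $S_{xy}$ depends only on $(c_1(x),c_1(y))$. In that case, the $c_2$ colors force every arc weight in any graph with the same fingerprint, and any bijection preserving $c_2$ is an isomorphism.

The condition always holds for $d\le2$, since equal ranks make the two arc weights equal. For $d\ge3$, call $i\ne l$ *twins* at $u$ if they have the same color $c_1$. This means that $r_i(u)=r_l(u)$ and

$$\{\!\{(r_j(u),Q(u)_{ij}):j\ne i,l\}\!\}=\{\!\{(r_j(u),Q(u)_{lj}):j\ne i,l\}\!\}.\tag{9}$$

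Weights depend only on lower sets, so it is enough to exclude twins with different lower sets.

Let $3\le d\le n^{0.001}$. Except with probability $O(d^4/n)$, no node has two different pairs of columns with equal ranks. Then (9) forces $Q(u)_{ij}=Q(u)_{lj}$ for any third column $j$.

Fix $u,i,l,j$. The event $r_i(u)=r_l(u)$ has probability $1/n$. Given this event and columns $l,j$, the variable $Q(u)_{ij}-1$ is hypergeometric. Its variance is $\Omega(\sqrt n)$ unless $r_l(u)$ or $r_j(u)$ is within $n^{3/4}$ of an end, which has conditional probability $O(n^{-1/4})$. Twins therefore exist with probability $O(d^4/n+d^3n^{-1/4})=o(1)$.

Now let $d\ge n^{0.001}$. Fix $u,i,l$, and condition on columns $i,l$ with $L_i(u)\ne L_l(u)$ of equal size. Call another column $j$ *active* if $Q(u)_{ij}\ne Q(u)_{lj}$. By the proof of (P1), columns are active independently with probability at least $0.014$. Except with probability $e^{-\Omega(d)}$, at least $q=50\kappa$ are active.

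Condition on the set of active columns and on all columns except the first $q$ active ones. The ranks of $u$ in these $q$ columns are independent, and each takes any given value with probability at most $100/n$. Equation (9) prescribes their total contribution to the difference of the two multisets. If attainable, this prescribed difference involves a fixed set of at most $q$ ranks.

A rank used by exactly one of the $q$ columns cannot cancel, so it must lie in that fixed set. Hence at least $q/2$ of the ranks, revealed in order, lie in the fixed set or repeat an earlier one. This has probability $O(n^{-q/2})$, and $nd^2n^{-q/2}=o(1)$. □

**Theorem 3.2 (restated).** *STAGE is invariant under flow equivalence.*

*Proof.* Rename nodes so that the edges and flows agree. At each node, choose a bijection of attributes that preserves lower sets. Every weight in Definition 2.1 depends only on $(V,E)$ and the lower sets involved. These bijections therefore give side-preserving isomorphisms of all edge graphs. Thus $M_2$ receives the same input for both graphs. □

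**Theorem 3.3 (restated).** *For $d\le n^\kappa$, whp every faithful model determines every $G=(V,E,\pi)$ without isolated nodes exactly up to flow equivalence.*

*Proof.* Assume the conclusions of Lemmas A.6 and A.7, and of Lemma A.1 or A.5 according to $d$. These events depend only on $\pi$. One implication is Theorem 3.2.

Conversely, suppose $M(G')=M(G)$. Then $G'$ has $n$ nodes, and some bijection between the edge sets preserves fingerprints. In particular, $G'$ has $d$ attributes.

The fingerprint of an edge graph determines those of its two halves: delete the entries of the opposite side from each color. A half determines $Q$ up to conjugacy. By Lemma A.7, if $(u,v)$ corresponds to $(u',v')$, then $Q'(u')$ is conjugate to $Q(u)$ and $Q'(v')$ is conjugate to $Q(v)$.

Since $G$ has no isolated nodes, all $n$ distinct conjugacy classes of its matrices occur in $G'$. Each occurs exactly once, as $G'$ has $n$ nodes. Rename the nodes of $G'$ accordingly. Then $E'=E$ and (1) holds.

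The ranks of any attribute sum to at least $n(n+1)/2$, with equality only if it has no ties. By (1), the total over all attributes of $G'$ is $dn(n+1)/2$. So $G'$ has no ties, and its table is matched with $\pi$. Lemma A.1 or A.5 shows that the flows agree. □

### A.5. Counting the lost bits

**Theorem 3.4 (restated).** *For $d\le cn$, whp the output determines exactly $2^X$ COGG classes, where $X$ is within $O(1/n)$ of $\mathrm{Poisson}(d^2/n^2)$. Uniformly over all $d$, the probabilities of being identified and confounded are $e^{-d^2/n^2}+o(1)$ and $1-e^{-d^2/n^2}+o(1)$.*

*Proof.* Let $d\le cn$. A given pair of columns crosses at a given end with probability $1/(n(n-1))$, so $\mathbb EX=d^2/n^2+O(1/n)$. In the Chen–Stein bound, let two indicators be neighbors when they share a column. There are $O(d^3)$ pairs of neighbors, and any two distinct crossings occur together with probability $O(n^{-4})$. This gives the Poisson approximation with error $O(1/n)$.

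Two further properties hold whp.

1. No two columns share a prefix of size $t\in[3,n-3]$. The failure probability is at most $d^2\sum_{t=3}^{n-3}\binom nt^{-1}=O(d^2/n^3)$.
2. No three columns share a prefix of size $2$ or $n-2$. The failure probability is $O(d^3/n^4)$.

Assume both, together with separation and the conclusion of Theorem 3.3. Attributes with the same flow as $\pi$ have no ties, by the rank sum argument above, so they form a table $\rho$. Equality of flows says that the steps $(A'_a(t-1),A'_a(t))$ of $\rho$ are those of $\pi$, with multiplicities.

By property 1, each step with $3\le t\le n-2$ belongs to a unique column of $\pi$, and consecutive such steps belong to the same column. After reordering, $A'_a(t)=A_a(t)$ for all $a$ and $2\le t\le n-2$. Only the orders of the first two and last two entries can differ.

The flow fixes the number of columns that begin with any given ordered pair, and the number that end with it. By property 2, $\rho$ therefore arises by switching a subset of the crossings. Conversely, these switches affect disjoint positions, and every subset of them preserves the flow.

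The $2^X$ resulting multisets of columns are distinct, because prefixes of size $3$ identify the columns. A COGG between two of the resulting graphs preserves the conjugacy class of each $Q(u)$. By separation it fixes every node, so the two multisets of columns coincide. There are thus exactly $2^X$ COGG classes, which proves (b).

On the same event, $\pi$ is identified if $X=0$ and confounded if $X>0$. This proves (a) uniformly for $d\le cn$.

Finally, let $d>cn$. With probability $1-e^{-c^2}-o(1)$, the first $\lfloor cn\rfloor$ columns contain a crossing whose two columns have different prefixes of size $3$. Switching it changes the multiset of columns and preserves the flow. By Lemma A.6 and the preceding argument, $\pi$ is confounded with probability at least $1-e^{-c^2}-o(1)$.

A confounded table is not identified. Both errors in (a) are therefore at most $e^{-c^2}+o(1)$ for $d>cn$. Letting $n\to\infty$ and then $c\to\infty$ completes the proof. □

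**Proof of Corollary 3.5.** The graphs in question produce finitely many outputs, and equal outputs imply COGG equivalence. Hence $T$ defines a function on this finite set of vectors. Choose a linear functional that is injective on the set, and interpolate piecewise linearly along it. The result is a ReLU multilayer perceptron $h$ with $T(G)=h(M(G))$. □
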